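# The critical sample size for a spike of a generalized Fisher matrix and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theorems for the spikes of a generalized Fisher matrix suppose that the second sample is larger than the dimension $p$. We ask how many observations a given spike really requires, and how they should be divided between the two populations. Let $\alpha$ be a simple eigenvalue of $\Sigma_1\Sigma_2^{-1}$ and let $\beta_j$ be the others. For Gaussian data, the critical total is
$$n^*=2+\sum_j\Big(\frac{\beta_j+\alpha}{\beta_j-\alpha}\Big)^2 .$$
With $n$ observations, the largest expected squared cosine between an equivariant estimator and the spiked eigenvector is $(n-n^*)_+/(n-p-1)+o(1)$, even under sequential sampling. An explicit fixed allocation attains this value, and the spike is then estimated with relative variance $8/(n-n^*)$. Both sample covariance matrices may be singular, and $n$ may be $p+o(p)$. No limiting spectral distribution, bounded condition number or proportional growth is assumed.

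## 1. Introduction

Consider two $p$-dimensional populations with positive definite covariance matrices $\Sigma_1,\Sigma_2$, and a direction $b$ with
$$\Sigma_1\Sigma_2^{-1}b=\alpha b, \tag{1.1}$$
where the spike $\alpha$ stands apart from the other eigenvalues. In signal processing, $b$ is the signature of a source and $\alpha$ is the factor by which its power changes between two conditions. Both are usually estimated from the Fisher matrix $S_1S_2^{-1}$, formed from samples of sizes $n_1$ and $n_2$.

The one-sample spiked model goes back to Johnstone [11]. Its phase transition was found in [3], the eigenvector limits in [15], and extensions to a general bulk in [2, 4]. Dimension-free perturbation bounds are given in [10, 13], and lower bounds for equivariant estimators in [18]. These bounds do not locate the phase transition.

For two samples with a flat bulk, the transition is due to Nadakuditi and Silverstein [14]. Wang and Yao [19] obtained the fluctuations, and Johnstone and Onatski [12] treated testing below the threshold. The closest work is that of Jiang, Hu and Hou [9], who allow a general bulk and spikes lying between its components. Central limit theorems for that model are in [8], and a growing number of spikes is studied in [20]. All these papers take $S_2$ to be invertible and regard the sample sizes as given. Han, Pan and Zhang [6] allow singular matrices, but for equal populations.

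The interior spikes of [9] suggest a different question. The roots of $\det(S_1-\lambda S_2)$ make sense as soon as $n_1+n_2>p$. When $S_1$ and $S_2$ are singular, the extreme roots are $0$ and $\infty$, but an interior root may still be informative. What, then, is the smallest experiment that reveals a given spike? To our knowledge this question has not been considered.

The paper makes three contributions.

1. We find the limits of the sample spike and its eigenvector for general $p,n_1,n_2$, and give an asymptotically normal estimator of $\alpha$.
2. We prove that no equivariant estimator improves on the sample eigenvector, on either side of the transition.
3. We determine the critical total sample size and the optimal allocation, and show that sequential sampling gains nothing.

The proof starts from very large samples and deletes one observation at a time, following the spiked root as it moves. Tracking resolvent sums at a moving point under rank-one updates is the idea of the barrier method [17] and is analogous to the method of characteristics [7]. Our averaging of eigenvector overlaps is a discrete counterpart of arguments for Dyson Brownian motion in [1, 5].

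Section 2 states the main results. Section 3 treats the estimation of $\alpha$, Section 4 gives examples, and Section 5 concludes. The proofs are in the Supplement.

## 2. The phase transition and the critical sample size

Let $X$ and $Y$ be $p\times n_1$ and $p\times n_2$ arrays, and put $n=n_1+n_2$. The data are $Z=(\Sigma_1^{1/2}X,\ \Sigma_2^{1/2}Y)$. Write
$$W_1=n_1S_1=\Sigma_1^{1/2}XX^\top\Sigma_1^{1/2},\qquad W_2=n_2S_2=\Sigma_2^{1/2}YY^\top\Sigma_2^{1/2}.$$
Let $\beta_1\ge\dots\ge\beta_p$ be the eigenvalues of $\Sigma_1\Sigma_2^{-1}$. All quantities may depend on $p$, and limits are taken as $p\to\infty$.

**Assumption 1.** The entries of $X$ and $Y$ are independent $N(0,1)$ variables, and $d:=n-p-1\ge1$.

**Assumption 2.** The eigenvalue $\alpha=\beta_r$ is simple. With
$$G_j=\frac{\alpha\beta_j}{(\beta_j-\alpha)^2},\qquad G=\sum_{j\ne r}G_j,$$
we have $(1+\max_{j\ne r}G_j)/G\to0$.

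Assumption 2 says that $G$ diverges and no single neighbour dominates it. It holds for a fixed simple spike separated from a bulk that has a limiting distribution on $(0,\infty)$. It also allows gaps that shrink with $p$.

Since $W_1+W_2$ is almost surely invertible, there are a basis $\hat b_1,\dots,\hat b_p$ and numbers $1\ge t_1\ge\dots\ge t_p\ge0$ such that
$$W_1=\sum_jt_j\hat b_j\hat b_j^\top,\qquad W_2=\sum_j(1-t_j)\hat b_j\hat b_j^\top. \tag{2.1}$$
Put $l_j=t_j/(1-t_j)\in[0,\infty]$ and $\lambda_j=n_2l_j/n_1$. If $S_2$ is invertible, $(\lambda_j,\hat b_j)$ are the eigenpairs of $S_1S_2^{-1}$.

We measure angles in the Mahalanobis metric of the pooled matrix $W=W_1+\alpha W_2$:
$$\cos^2(\tilde b,b)=\frac{(\tilde b^\top W^{-1}b)^2}{(\tilde b^\top W^{-1}\tilde b)(b^\top W^{-1}b)}.$$
This quantity does not depend on the coordinates, and $\sum_j\cos^2(\hat b_j,b)=1$. For $\Sigma_2=I$ and $n_2\to\infty$ it becomes the usual squared cosine of principal component analysis.

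Define
$$A=n_1-1-\sum_{j\ne r}\frac{\beta_j}{\beta_j-\alpha},\qquad B=n_2-1-\sum_{j\ne r}\frac{\alpha}{\alpha-\beta_j},$$
so that $A+B=d$. If $A,B>0$, set
$$N=\frac{AB}{A+B},\qquad \theta=\Big(1-\frac GN\Big)_+,\qquad \psi_n=\alpha\,\frac{A/n_1}{B/n_2}. \tag{2.2}$$
Otherwise set $\theta=0$.

**Theorem 2.1.** *Under Assumptions 1 and 2, if $\liminf\theta>0$, then*
$$\lambda_r/\psi_n=1+O_P(N^{-1/2}),\qquad \cos^2(\hat b_r,b)=\theta+o_P(1).$$

**Remark 2.1.** Under proportional growth with limiting bulk $H$, $\psi_n$ tends to the function $\psi(\alpha)$ of [9], and $1-G/N$ tends to $\alpha\psi'(\alpha)/\psi(\alpha)$. Thus $\theta>0$ is the finite-sample form of the condition that the spike is distant.

For a given $n_2$, some $n_1$ yields $\theta>0$ exactly when $B>G$, that is,
$$n_2>1+\sum_{j\ne r}\frac{\alpha^2}{(\beta_j-\alpha)^2}.$$
This corresponds to condition (ii) in the support criterion of [9]. It forces $n_2>p$ for the largest eigenvalue, but need not do so for an interior one.

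Call a nonzero estimator $\tilde b(Z)$ *equivariant* if $\tilde b(MZ)$ is proportional to $M\tilde b(Z)$ for every invertible $M$. Such an estimator has no preferred coordinate system. It is allowed to use the values $\beta_1,\dots,\beta_p$.

**Theorem 2.2.** *Under Assumptions 1 and 2, uniformly in $n_1$ and $n_2$,*
$$\sup_{\tilde b\ \mathrm{equivariant}}E\cos^2(\tilde b,b)=\theta+o(1).$$

Now fix only the total $n$. A *sequential procedure* draws $n$ observations one at a time and then reports an equivariant estimator. At each draw it chooses the population by a rule that is unchanged when all past observations are multiplied by the same invertible matrix. Put
$$n^*=p+1+4G=2+\sum_{j\ne r}\Big(\frac{\beta_j+\alpha}{\beta_j-\alpha}\Big)^2 .$$

**Theorem 2.3.** *Under Assumptions 1 and 2, the supremum of $E\cos^2(\tilde b,b)$ over all sequential procedures equals*
$$\frac{(n-n^*)_+}{n-p-1}+o(1).$$
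*For $n>n^*$ this value is attained by $\hat b_r$ under any fixed allocation satisfying*
$$\Big|\,n_1-n_2-\sum_{j\ne r}\frac{\beta_j+\alpha}{\beta_j-\alpha}\Big|\le1. \tag{2.3}$$

**Remark 2.2.** Condition (2.3) says that $|A-B|\le1$. By Theorem 2.1, if $\liminf\theta>0$, the optimal allocation makes the root $l_r$ of $\det(W_1-lW_2)$ consistent for $\alpha$ without any correction.

## 3. An estimator of the population spike

Define
$$U=\sum_{j\ne r}\frac{l_r}{l_r-l_j},\qquad T=\sum_{j\ne r}\frac{l_rl_j}{(l_r-l_j)^2},$$
where infinite roots contribute zero. Put
$$\hat A=U+n_1-p,\qquad \hat B=n_2-1-U,\qquad \hat\rho=\frac1{\hat A}+\frac1{\hat B},\qquad \hat\alpha=l_r\frac{\hat B}{\hat A}.$$
The statistic $\hat\alpha$ is a version of the estimator of [9] that needs no exclusion window and permits singular matrices.

**Theorem 3.1.** *Under the conditions of Theorem 2.1,*
$$\sqrt{\frac{N-G}{2}}\ \log\frac{\hat\alpha}{\alpha}\ \Rightarrow\ N(0,1).$$
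*Moreover, $(1+T\hat\rho)^{-1}=\theta+o_P(1)$ and $(N-G)\hat\rho(1+T\hat\rho)\to1$ in probability.*

Thus both the accuracy of $\hat b_r$ and a confidence interval for $\alpha$ can be computed from the roots. For a fixed total, (2.3) also minimizes the asymptotic variance, which is then equivalent to $8/(n-n^*)$. In fixed dimension the corresponding value is $8/n$, so the dimension costs $n^*$ observations.

## 4. Examples

**A flat bulk.** If all other eigenvalues equal $1$ and $\alpha$ is fixed, then $n^*\sim p(\alpha+1)^2/(\alpha-1)^2$. For $\alpha=3$ the critical allocation is $n_1\sim p$, $n_2\sim3p$. This point lies on the transition curve of [14, 19].

**Two singular matrices.** Let half of the other eigenvalues equal $100$ and half equal $1$, and let $\alpha=10$. Then $n^*\sim121p/81$ and the equal split is optimal. For $n_1=n_2\sim0.9p$, neither $S_1S_2^{-1}$ nor $S_2S_1^{-1}$ exists. Nevertheless $\lambda_r\to10$ and $\cos^2(\hat b_r,b)\to31/81$ in probability.

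**Barely more than $p$ observations.** Let $\alpha=1$, with half of the other eigenvalues equal to $p^{\gamma}$ and half equal to $p^{-\gamma}$, where $0<\gamma<1$. If $n-p\sim cp^{1-\gamma}$ with $c>0$, the optimal squared cosine tends to $(1-4/c)_+$. The whole transition occurs within $o(p)$ of $n=p$, with each sample of size about $p/2$.

## 5. Conclusion

The number of observations that a spike requires is $n^*$, and reaching it does not require either sample covariance matrix to be invertible. The results concern Gaussian data and a simple spike. The impossibility statements concern equivariant recovery of the direction, so they do not cover methods that exploit prior structure such as sparsity.

---

# Supplement

Divide the first sample by $\sqrt\alpha$ and change coordinates. We may then assume
$$\alpha=1,\qquad \Sigma_2=I,\qquad \Sigma_1=\operatorname{diag}(\beta_j),\qquad b=e_r .$$
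Write $\Gamma=(\hat b_1,\dots,\hat b_p)$, $t=\operatorname{diag}(t_j)$ and $x=\Gamma^{-1}e_r$. Since $W=\Gamma\Gamma^\top$,
$$\cos^2(\Gamma c,b)=\frac{(c^\top x)^2}{|c|^2|x|^2}\qquad(c\ne0).$$
The roots in $(0,\infty)$ are almost surely simple. A superscript $\circ$ marks a quantity recomputed after deleting one observation.

## A. Three lemmas on overlaps

Let $\mathcal E\subset\mathbb R^n$ be the row space of $Z$. Every invariant function of $Z$ is a function of $\mathcal E$. Choose, measurably in $\mathcal E$, a matrix $Q=(Q_1,Q_2)$ whose rows are an orthonormal basis of $\mathcal E$ and for which $Q_1Q_1^\top=t$. In this section $\Gamma$ is defined by $Z=\Gamma Q$, which gives (2.1). Set
$$\pi_j=E\big(x_j^2/|x|^2\mid\mathcal E\big),\qquad \pi^*=\max_j\pi_j .$$

**Lemma 1.** *We have $|x|^{-2}\sim\chi^2_{d+2}$, so $E|x|^2=1/d$. Also $\pi_j=\pi_k$ whenever $t_j=t_k$, and*
$$E(\Gamma^{-1}e_re_r^\top\Gamma\mid\mathcal E)=\operatorname{diag}(\pi). \tag{A.1}$$
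*Every equivariant $\tilde b$ satisfies $E(\cos^2(\tilde b,b)\mid\mathcal E)\le\pi^*$.*

*Proof.* The linear Blaschke–Petkantschin formula [16, Theorem 7.2.1] states that Lebesgue measure $dZ$ is a constant multiple of $|\det\Gamma|^{n-p}\,d\Gamma\,d\mathcal E$, where $d\mathcal E$ is the invariant measure on the Grassmannian. Given $\mathcal E$, the density of $\Gamma$ is therefore proportional to
$$|\det\Gamma|^{n-p}\exp\Big\{-\frac12\sum_{i,j}\Gamma_{ij}^2\Big(\frac{t_j}{\beta_i}+1-t_j\Big)\Big\}.$$
It is invariant under changing the sign of a column and under exchanging two columns with equal $t_j$. Hence $E(xx^\top/|x|^2\mid\mathcal E)=\operatorname{diag}(\pi)$, and $\pi_j=\pi_k$ if $t_j=t_k$. An equivariant estimator is proportional to $\Gamma c$ with $c=\tilde b(Q)$, so its conditional expected squared cosine is $\sum_j c_j^2\pi_j/|c|^2\le\pi^*$.

Let $v^\top$ be row $r$ of $\Gamma$. Condition also on the other rows, and let $\nu$ be a unit normal to them. Since $\beta_r=1$, the density of $v$ is proportional to $|\nu^\top v|^{n-p}e^{-|v|^2/2}$. Thus $(\nu^\top v)^2\sim\chi^2_{d+2}$, and the part of $v$ orthogonal to $\nu$ is an independent centred Gaussian vector. Now $x=\nu/(\nu^\top v)$, which gives the law of $|x|$. The matrix $\Gamma^{-1}e_re_r^\top\Gamma=xv^\top$ is integrable and has conditional mean $\nu\nu^\top=xx^\top/|x|^2$. This proves (A.1). ∎

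Suppose $d\ge2$ and delete the last observation of the first sample. Then $\Gamma^\circ=\Gamma R$, where $R$ and $\mathcal E^\circ$ are functions of $\mathcal E$. If $q$ is the deleted column of $Q$, then
$$R\,t^\circ R^\top=t-qq^\top,\qquad R(I-t^\circ)R^\top=I-t. \tag{A.2}$$
The set $\mathcal K=\{k:t_k<1\}$ consists of the last $\operatorname{rank}W_2$ indices, so it is unchanged. Define
$$O_{jk}=(R^{-1})_{jk}\sqrt{\frac{1-t_k}{1-t_j^\circ}}\qquad(j,k\in\mathcal K),$$
and extend $O$ by the identity outside $\mathcal K$. By (A.2), $O$ is orthogonal. Hence $J=(O_{jk}^2)$ is doubly stochastic. For a deletion from the second sample, exchange $t$ and $I-t$.

**Lemma 2.** *We have $\pi^\circ=E(J\pi\mid\mathcal E^\circ)$. In particular $(\pi^\circ)^*\le E(\pi^*\mid\mathcal E^\circ)$.*

*Proof.* By (A.1) and the tower property, $\pi_j^\circ$ is the conditional mean, given $\mathcal E^\circ$, of $\sum_k(R^{-1})_{jk}\pi_kR_{kj}$. By (A.2),
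$$(1-t_k)(R^{-1})_{jk}=(1-t_j^\circ)R_{kj}.$$
For $j\in\mathcal K$ this gives $(R^{-1})_{jk}R_{kj}=J_{jk}$. For $j\notin\mathcal K$ it gives $(R^{-1})_{jk}=0$ for all $k\in\mathcal K$. In that case the sum equals $\pi_j$, because $\pi$ is constant outside $\mathcal K$ and $\sum_k(R^{-1})_{jk}R_{kj}=1$. ∎

The next lemma shows that the overlap lost by the $r$th eigenvector cannot accumulate on another one.

**Lemma 3.** *Let $J=(O_{jk}^2)$ with $O$ orthogonal. Put $\kappa=1-J_{rr}$ and $\omega=\max_{k\ne r}J_{rk}$. Let $w$ be a probability vector with $\max_{k\ne r}w_k\le\mu$, where $0<\mu\le1$. If $\kappa\le\mu/8$, then $(Jw)_j\le\mu+8\omega/\mu$ for all $j\ne r$.*

*Proof.* The set $\mathcal S=\{k\ne r:w_k>\mu/2\}$ has at most $2/\mu$ elements. Put $\tau=\sum_{k\notin\mathcal S\cup\{r\}}J_{jk}$. Rows $j$ and $r$ of $O$ are orthogonal, so the Cauchy–Schwarz inequality gives
$$\sqrt{J_{jr}J_{rr}}\le\sqrt{2\omega/\mu}+\sqrt{\tau\kappa}.$$
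Since $J_{rr}\ge1/2$, we get $J_{jr}\le8\omega/\mu+4\tau\kappa\le8\omega/\mu+\tau\mu/2$. Finally, $(Jw)_j\le J_{jr}+(1-\tau)\mu+\tau\mu/2$. ∎

## B. The effect of one deletion

Let $\mathcal F$ be generated by the current $W_1,W_2$, the observations already deleted, and the auxiliary variables used at earlier steps. In Sections B and C we choose $\Gamma$ in (2.1) to be $\mathcal F$-measurable, and again write $\Gamma^\circ=\Gamma R$.

Given $\mathcal F$, the law of the first sample is invariant under right multiplication by orthogonal matrices. On an enlarged probability space its last observation can therefore be written as $\Gamma q$, with
$$q_k=\sqrt{t_k}\,\xi_k/|\xi|,\qquad \xi\sim N(0,I_{n_1})\ \text{independent of }\mathcal F .$$
Here $t_k=q_k=0$ for $n_1<k\le p$. Put $l_k=0$ for $k>p$, and define
$$u_k(\sigma)=\frac{e^\sigma}{e^\sigma-l_k},\qquad g_k=-u_k'=u_k(u_k-1)\ge0,\qquad f(\sigma)=\sum_{k\le n_1,\,k\ne r}\xi_k^2u_k(\sigma).$$
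Direct differentiation gives
$$|g_k'|=g_k\sqrt{1+4g_k},\qquad g_k''=g_k+6g_k^2. \tag{B.1}$$

Let $s=\log l_r$, $f_m=f^{(m)}(s)$ and $\bar f_m=E(f_m\mid\mathcal F)$. Then $a:=\bar f_0=\hat A$ and $\bar f_1=-T$. In this section $N$ is a large parameter. Put
$$\Lambda=L^4=N+\sum_{k\ne r}g_k''(s),\qquad \Omega=\{\xi_r^2\le a^{1/4},\ f_0\ge a/2\},$$
$$\eta_m=\frac{(1-\xi_r^2)\bar f_m}{\max(f_0,a/2)}+\frac{f_m-\bar f_m}{a}.$$
Since $\xi_r$ is independent of $f$, we have $E(\eta_m\mid\mathcal F)=0$. We write $V=O_*(v)$ if $E(|V|^k1_\Omega\mid\mathcal F)\le C_kv^k$ for every $k$.

**Lemma 4.** *Suppose $0<l_r<\infty$, $a\ge N/2$, $T\le C_0N$ and $\Lambda\le\varepsilon^2N^2$, where $\varepsilon\le1$. Then, for large $N$ and with constants depending only on $C_0$, we have $P(\Omega^c\mid\mathcal F)\le Ca^{-4}$ and*
$$s^\circ-s=-\xi_r^2/f_0+O_*(a^{-2}), \tag{B.2}$$
$$U^\circ-U=\eta_1+O_*(\varepsilon Na^{-3/2}), \tag{B.3}$$
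$$T^\circ-T=T^2/a^2-\eta_2+O_*(\varepsilon N^{3/2}a^{-3/2}), \tag{B.4}$$
$$\Lambda^\circ-\Lambda=-\eta_4+O_*(\Lambda N^{1/2}a^{-3/2}), \tag{B.5}$$
$$-\log J_{rr}=\xi_r^2T/a^2+O_*(\varepsilon N/a^2),\qquad \max_{k\ne r}J_{rk}=O_*(\varepsilon N/a^2). \tag{B.6}$$
*For each $k$, the conditional $L^k$ norms of $\eta_1,\eta_2,\eta_4$ are $O(N/a)$, $O(\varepsilon N^{3/2}/a)$ and $O(L^5/a)$, respectively. For a suitable sign of $\hat b_r^\circ$, on $\Omega$ we have*
$$x_r^\circ=y_r(x_r+\zeta),\qquad y_r=\Big(J_{rr}\frac{1-t_r^\circ}{1-t_r}\Big)^{1/2}, \tag{B.7}$$
*where $E(\zeta1_\Omega\mid\mathcal F)=0$ and $E(\zeta^21_\Omega\mid\mathcal F)\le C\varepsilon N|x|^2/a^2$.*

*Proof.* We use $\sqrt N\le L^2\le\varepsilon N\le2a$ throughout.

*Step 1: sizes.* For $k\ne r$ we have $g_k(s)\le L^2$. By (B.1), there is an absolute constant $c>0$ such that $g_k(\sigma)\le2g_k(s)$ on $\mathcal I=[s-c/L,s+c/L]$. Also
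$$|u_k^{(m)}|\le Cg_k(1+g_k)^{(m-1)/2}\qquad(1\le m\le5).$$
It follows that $\sum_{k\ne r}\sup_{\mathcal I}|u_k^{(m)}|\le CM_m$, where
$$M_1=N,\qquad M_2=\sqrt N L^2,\qquad M_m=L^{m+1}\quad(m=3,4,5).$$
The case $m=2$ uses Cauchy–Schwarz. The $M_m$ are nondecreasing, and for $1\le m\le4$,
$$M_{m+1}\le C\sqrt a\,L^{m+1},\qquad M_{m+1}\le CaM_m .$$
The sum of $u_k(s)^2$ over the indices occurring in $f$ is $a+T\le Ca$. Moment bounds for sums of independent variables now give
$$f_0-a=O_*(\sqrt a),\qquad f_m-\bar f_m=O_*(L^{m+1}),\qquad \sup_{\mathcal I}|f^{(m)}|=O_*(M_m)\quad(m\ge1).$$
These bounds also hold without the factor $1_\Omega$. They imply the assertions about $\Omega$ and $\eta_m$.

*Step 2: the new root.* The determinant formula for a rank-one update gives
$$\frac{\det(W_1^\circ-e^\sigma W_2)}{\det(W_1-e^\sigma W_2)}=\frac{\xi_r^2u_r(\sigma)+f(\sigma)}{|\xi|^2}. \tag{B.8}$$
This vanishes at $\sigma=s-\Delta$ when $\xi_r^2=(e^\Delta-1)f(s-\Delta)$. The function $f$ is nonincreasing on $\mathcal I$. So on $\Omega$ there is a solution with
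$$0<\Delta\le2\xi_r^2/a\le2a^{-3/4}<c/L.$$
By interlacing, $s-\Delta=s^\circ$. Since $f(s^\circ)=f_0+O_*(1)$, we obtain (B.2).

*Step 3: the three sums.* Let $\phi(\sigma)=\log|\det(W_1-e^\sigma W_2)/(e^\sigma-e^s)|$. Then
$$U=\phi'(s),\qquad T=-\phi''(s),\qquad \Lambda=N-\phi^{(4)}(s),\qquad \phi^{(m+1)}(s)=\bar f_m\quad(m\ge1).$$
By (B.8), $\phi^\circ=\phi+\log|h|+\text{const}$, where
$$h(\sigma)=\frac{\xi_r^2e^\sigma+(e^\sigma-e^s)f(\sigma)}{e^\sigma-e^{s^\circ}}
=f(\sigma)+\xi_r^2-(e^\Delta-1)\frac{f(\sigma)-f(s^\circ)}{e^{\sigma-s^\circ}-1}.$$
Write $h_m=h^{(m)}(s^\circ)$. The last expression shows that, on $\Omega$,
$$f_0\le h_0=f_0+O_*(1),\qquad h_m=f_m+O_*(M_{m+1}/a)=O_*(M_m)\quad(1\le m\le4).$$
Taylor's formula gives
$$(\phi^\circ)^{(m)}(s^\circ)-\phi^{(m)}(s)=-\Delta\bar f_m+(\log h)^{(m)}(s^\circ)+O_*(M_{m+1}/a^2).$$
The mean of the term $h_m/h_0$ in $(\log h)^{(m)}$ cancels, to leading order, against the motion of the root:
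$$-\Delta\bar f_m+\frac{h_m}{h_0}=\frac{f_m-\xi_r^2\bar f_m}{f_0}+O_*\Big(\frac{M_{m+1}}{a^2}\Big)=\eta_m+O_*(L^{m+1}a^{-3/2}).$$
For $m=1$ this proves (B.3). For $m=2$ the remaining term is $-(h_1/h_0)^2$. Since $h_1/h_0=-T/a+O_*(L^2/a)$, it equals $-T^2/a^2+O_*(NL^2/a^2)$, which proves (B.4). For $m=4$ the remaining terms are
$$-\frac{4h_1h_3+3h_2^2}{h_0^2}+\frac{12h_1^2h_2}{h_0^3}-\frac{6h_1^4}{h_0^4}=O_*(NL^4/a^2),$$
which proves (B.5).

*Step 4: the eigenvector.* Let $y^\top$ be row $r$ of $R^{-1}$, and put $z=l_r^\circ$. By (A.2), $(t-qq^\top)y=z(I-t)y$. Hence $y_k$ is proportional to $q_k/(t_k-z(1-t_k))$, and $J_{rk}$ is proportional to $\xi_k^2g_k(s^\circ)$. In particular, row $r$ of $J$ vanishes at zero and infinite roots, so it does not depend on the choice of $\Gamma$.

Since $g_r(s^\circ)=e^\Delta/(e^\Delta-1)^2$, we get
$$\frac{J_{rk}}{J_{rr}}=\frac{e^{-\Delta}\xi_r^2\xi_k^2g_k(s^\circ)}{f(s^\circ)^2}\qquad(k\ne r).$$
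Now (B.6) follows from $\sum_kJ_{rk}=1$ and the two estimates
$$\sum_{k\ne r}\xi_k^2g_k(s^\circ)=T+O_*(L^2),\qquad \max_{k\ne r}\xi_k^2g_k(s^\circ)\le2\Big(\sum_{k\ne r}\xi_k^4g_k(s)^2\Big)^{1/2}=O_*(L^2).$$

Choose the sign of $\hat b_r^\circ$ so that $y_r>0$. Since $x^\circ=R^{-1}x$, (B.7) holds with $\zeta=\sum_{k\ne r}x_ky_k/y_r$. Evaluating $u_k$ and $g_k$ at $s^\circ$, we have
$$\frac{zt_k}{(t_k-z(1-t_k))^2}=g_k+z(1-u_k)^2\le(1+l_r)(1+2g_k).$$
For $k=r$ the left side equals $(1+l_r)g_r$. Therefore $(y_k/y_r)^2\le CL^2\xi_k^2\xi_r^2/a^2$ on $\Omega$ for $k\ne r$. Given $\mathcal F$ and all the $\xi_k^2$, the ratios $y_k/y_r$ have independent symmetric signs. Both assertions about $\zeta$ follow. ∎

Exchanging the samples gives the lemma for a deletion from the second sample. The exchange sends $s\mapsto-s$, $U\mapsto p-1-U$, $\hat A\mapsto\hat B$ and $t\mapsto I-t$, and it preserves $T$ and $\Lambda$.

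## C. Proof of Theorems 2.1 and 3.1

Let $N$ be as in (2.2). Then $A,B>N>G\to\infty$. Constants below depend only on a lower bound for $\theta$. Put
$$\bar U=\sum_{j\ne r}\frac1{1-\beta_j},\qquad \bar\Lambda=N+\sum_{j\ne r}(G_j+6G_j^2),\qquad \varepsilon=(\bar\Lambda/N^2)^{1/4}.$$
Then $\varepsilon\ge N^{-1/4}$, and $\varepsilon\to0$ by Assumption 2.

*Step 1: the deletion process.* Enlarge both samples to a common size. Delete observations from the first until $n_1$ remain, and then from the second until $n_2$ remain. Index the stages by $i=0,1,\dots$, and let $A_i,B_i,d_i$ be the deterministic quantities of Section 2 at stage $i$. Put
$$\rho_i=1/A_i+1/B_i,\qquad \theta_i=1-G\rho_i\ge\theta,\qquad \bar T_i=G/\theta_i\le CN .$$
Let $\bar a_i$ be $A_i$ or $B_i$, according to the sample from which the next observation is deleted. Then
$$\rho_{i+1}-\rho_i=\frac1{\bar a_i(\bar a_i-1)},\qquad \sum_i\bar a_i^{-k}\le C_kN^{1-k}\quad(k>1). \tag{C.1}$$

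For fixed $p$, the law of large numbers applies as the common initial size tends to infinity. We may therefore take it so large that $\rho_0\le N^{-2}$ and, with probability at least $1-1/N$, each of
$$|U_0-\bar U|,\quad |T_0-\bar T_0|,\quad |\Lambda_0-\bar\Lambda|,\quad |\log\hat\alpha_0|,\quad |d_0(x_r^{(0)})^2-1|,\quad 1-\pi_r^{(0)}$$
is at most $1/N$.

*Step 2: control of the sums.* Stop the process as soon as an event $\Omega$ fails or one of the following inequalities fails:
$$|U_i-\bar U|\le\varepsilon N,\qquad |T_i-\bar T_i|\le\sqrt\varepsilon N,\qquad \Lambda_i\le\varepsilon^2N^2. \tag{C.2}$$
Before stopping, Lemma 4 applies with $a=\bar a_i+O(\varepsilon N)$. By (C.1), the probability that some $\Omega$ fails is $O(N^{-3})$. Outside that event, the estimates below hold up to and including the stopping stage.

By (B.3), Doob's inequality and Markov's inequality,
$$\max_i|U_i-\bar U|=O_P(\sqrt N). \tag{C.3}$$

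Next, $\bar T_{i+1}-\bar T_i=\bar T_i^2/\bar a_i^2+O(N^2/\bar a_i^3)$. Subtract this from (B.4). The martingale terms have total variance $O(\varepsilon^2N^2)$, and the remainders have total absolute mean $O(\varepsilon N)$. Thus, uniformly in $i$,
$$|T_i-\bar T_i|\le CN\sum_{j<i}\bar a_j^{-2}|T_j-\bar T_j|+O_P(\varepsilon N).$$
Grönwall's inequality and (C.1) give $\max_i|T_i-\bar T_i|=O_P(\varepsilon N)$.

Finally, $|E(\eta_41_\Omega\mid\mathcal F)|=|E(\eta_41_{\Omega^c}\mid\mathcal F)|\le CL^5a^{-3}$. So (B.5) gives
$$E(\Lambda_{i+1}1_\Omega\mid\mathcal F)\le(1+C\sqrt N\,\bar a_i^{-3/2})\Lambda_i .$$
The product of these factors is bounded by (C.1). Since $\bar\Lambda=\varepsilon^4N^2$, the maximal inequality for nonnegative supermartingales shows that the last bound in (C.2) fails with probability $O(\varepsilon^2)$.

Hence the process reaches the final stage without stopping, with probability tending to one. We work with the stopped process from now on. At the final stage $T=G/\theta+o_P(N)$ and $N\hat\rho=1+o_P(1)$. This proves the last two assertions of Theorem 3.1.

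*Step 3: the eigenvalue.* A deletion from the first sample changes $\hat A$ by $U^\circ-U-1$ and $\hat B$ by $-(U^\circ-U)$. While (C.2) holds,
$$\log\frac{\hat\alpha^\circ}{\hat\alpha}=s^\circ-s+\frac1a-\hat\rho(U^\circ-U)+O\Big(\frac1{a^2}+\frac{(U^\circ-U)^2}{N^2}\Big).$$
By (B.2) and (B.3), the right side equals
$$\frac{(1-\xi_r^2)(1+T\hat\rho)}{\max(f_0,a/2)}+\frac{f_0-a}{a^2}-\hat\rho\,\frac{f_1-\bar f_1}{a}+O_*(\varepsilon a^{-3/2}).$$
By (C.2), $1+T\hat\rho=1/\theta_i+O(\sqrt\varepsilon)$. The increment is therefore
$$\frac{1-\xi_r^2}{\theta_i\bar a_i}$$
plus a martingale difference of conditional variance $O(\varepsilon/\bar a_i^2)$ and a remainder $O_*(\varepsilon\bar a_i^{-3/2})$. For the second sample the sign is reversed.

By (C.1), the partial sums of the two error terms are uniformly $o_P(N^{-1/2})$. The leading terms are independent, and their total variance is
$$\sum_i\frac2{\theta_i^2\bar a_i^2}\sim\int_0^{1/N}\frac{2\,d\rho}{(1-G\rho)^2}=\frac2{N-G}.$$
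Their fourth moments sum to $O(N^{-3})$. Lyapunov's theorem completes the proof of Theorem 3.1.

Doob's inequality also gives $\max_i|\log\hat\alpha_i|=O_P(N^{-1/2})$. Together with (C.3), this yields, uniformly in $i$,
$$l_r^{(i)}=\frac{A_i}{B_i}\big(1+O_P(N^{-1/2})\big). \tag{C.4}$$
At the final stage this is the first assertion of Theorem 2.1.

*Step 4: the eigenvector.* Let $J^{(i)}$ be the matrix for the deletion following stage $i$, and define $\kappa_i,\omega_i$ as in Lemma 3. By (B.6), (C.1) and (C.2),
$$-\sum_{j<i}\log J_{rr}^{(j)}=\int_0^{\rho_i}\frac{G\,d\rho}{1-G\rho}+o_P(1)$$
uniformly in $i$. Also $\sum_i\kappa_i^2=O_P(1/N)$ and $\sum_i\omega_i=O_P(\varepsilon)$. Thus
$$\max_i\Big|\prod_{j<i}J_{rr}^{(j)}-\theta_i\Big|+\max_i\kappa_i+\sum_i\omega_i=o_P(1). \tag{C.5}$$

Put $P_i=\prod_{j<i}y_r^{(j)}$. By (C.4), $t_r^{(i)}\sim A_i/d_i$ and $1-t_r^{(i)}\sim B_i/d_i$, uniformly in probability. During the first phase $B_i$ is constant and the factors $(1-t_r^\circ)/(1-t_r)$ in (B.7) telescope. During the second phase $A_i$ is constant and the factors $t_r^\circ/t_r$ telescope. Hence
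$$d_iP_i^2/d_0=\theta_i+o_P(1)\quad\text{uniformly in }i.$$

Stop also if this ratio falls below $\theta/2$. By (B.7),
$$x_r^{(i)}/P_i=x_r^{(0)}+\sum_{j<i}\zeta_j/P_j .$$
With the factors $1_\Omega$ inserted, the stopped sum is a martingale. By Lemmas 1 and 4, $d_0$ times its variance is at most
$$C\varepsilon N\sum_j\bar a_j^{-2}\,d_jE|x^{(j)}|^2\le C\varepsilon .$$
At the final stage, therefore, $dx_r^2=\theta+o_P(1)$. Since $d\ge4N\to\infty$, Lemma 1 gives $d|x|^2\to1$ in probability. So $\cos^2(\hat b_r,b)=x_r^2/|x|^2=\theta+o_P(1)$. ∎

## D. Proof of Theorem 2.2

We show that, uniformly in the sample sizes,
$$E|\pi^*-\theta|\to0. \tag{D.1}$$
The upper bound in the theorem then follows from Lemma 1, and the lower bound from Theorem 2.1. It suffices to prove (D.1) along subsequences on which $\theta$ converges.

*Case 1: the limit is positive.* Use the process of Section C, and set $w^{(0)}=\pi^{(0)}$ and $w^{(i+1)}=J^{(i)}w^{(i)}$. Each $J^{(i)}$ is a function of $\mathcal E_i$, and the $\sigma$-fields generated by the $\mathcal E_i$ decrease. Lemma 2 and induction give
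$$\pi^{(i)}=E(w^{(i)}\mid\mathcal E_i).$$

Fix $\mu\in(0,1/2)$. By (C.5), with probability tending to one,
$$w_r^{(0)}\ge1-\mu,\qquad \max_i\kappa_i\le\mu/8,\qquad \sum_i\omega_i\le\mu^2/8 .$$
On this event, repeated use of Lemma 3 gives
$$\max_{k\ne r}w_k^{(i)}\le\mu+\frac8\mu\sum_{j<i}\omega_j\le2\mu\quad\text{for all }i.$$
Consequently $0\le w_r^{(i+1)}-J_{rr}^{(i)}w_r^{(i)}\le2\mu(1-J_{rr}^{(i)})$. By induction,
$$0\le w_r^{(i)}-w_r^{(0)}\prod_{j<i}J_{rr}^{(j)}\le2\mu .$$
Since $\mu$ is arbitrary, (C.5) shows that $\|w-\theta e_r\|_\infty\to0$ in probability at the final stage. This quantity is bounded, so Jensen's inequality gives $E\|\pi-\theta e_r\|_\infty\to0$. This implies (D.1).

*Case 2: the limit is zero.* Fix $\delta\in(0,1)$, and increase both sample sizes by one repeatedly. The value of $\theta$ increases to $1$. A step that ends at a positive value starts from $A,B>G-1$, so it raises $\theta$ by at most $2/(G-1)$. We can therefore stop at sizes for which $\theta\to\delta$. By Lemma 2, enlarging the samples does not decrease $E\pi^*$. Case 1 then gives $\limsup E\pi^*\le\delta$ for the original sizes. Let $\delta\to0$. ∎

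## E. Proof of Theorem 2.3

If $A,B>0$ and $A+B=d$, then $N\le d/4$. Every allocation therefore has
$$\theta\le\theta_{\max}:=(1-4G/d)_+=\frac{(n-n^*)_+}{n-p-1}.$$
Suppose $n>n^*$. Condition (2.3) gives $A,B\ge2G-1/2>G$ for large $p$, and these inequalities force $n_1,n_2>0$. It also gives $N\ge(d^2-1)/(4d)$, so $\theta=\theta_{\max}+o(1)$. Theorem 2.1, applied along subsequences, proves attainability.

For the upper bound, realize the procedure on two infinite independent samples. For each allocation $\mathbf n=(n_1,n_2)$, let $\mathcal E_{\mathbf n}$ and $\pi^*_{\mathbf n}$ be computed from the first $n_1$ and $n_2$ observations. The event $D_{\mathbf n}$ that the procedure ends at $\mathbf n$ depends only on those observations and is invariant. It is therefore determined by $\mathcal E_{\mathbf n}$.

Fix an integer $K\ge1$. Divide the allocations with total $n$ into $K+2$ classes according to the value of $A$:
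$$A\le0,\qquad \frac{(k-1)d}K<A\le\frac{kd}K\quad(1\le k\le K),\qquad A>d .$$
Let $\mathbf n^+$ be the coordinatewise maximum of the class containing $\mathbf n$. For the first and last classes, $\mathbf n^+$ has $A\le0$ or $B<0$, so $\theta=0$ there. For the other classes, $\mathbf n^+$ has $A+B\le(1+1/K)d$, so $\theta\le\theta_{\max}+1/K$.

Repeated use of Lemma 2 gives $\pi^*_{\mathbf n}\le E(\pi^*_{\mathbf n^+}\mid\mathcal E_{\mathbf n})$. By Lemma 1,
$$E\cos^2(\tilde b,b)\le\sum_{\mathbf n}E\big(1_{D_{\mathbf n}}\pi^*_{\mathbf n}\big)\le\sum_{\mathbf n}E\big(1_{D_{\mathbf n}}\pi^*_{\mathbf n^+}\big)\le E\max_{\mathbf n}\pi^*_{\mathbf n^+}.$$
The last maximum involves at most $K+2$ variables and does not depend on the procedure. By (D.1), its mean is at most $\theta_{\max}+1/K+o(1)$. Letting $K\to\infty$ completes the proof. ∎
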